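# How Large Must an Anomaly Be? Lower Bounds for Pooled Lottery Choices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many menus an anomaly for expected utility theory must contain when choices between two lotteries are pooled across people, so that the anomaly must rule out every population of expected utility maximizers. For each $n$, we construct a population with transitive and monotone, but discontinuous, preferences over two-payoff lotteries. Its pooled choices fit noiseless expected utility exactly on any $n$ menus, yet on a longer list the theory errs by nearly 50 percentage points on average. We then bound the worst-case size of the smallest anomaly when the theory errs by more than a small $\varepsilon$. With $k$ possible payoffs, a fixed cap on payoffs per lottery, and $k$ at least a polynomial in $1/\varepsilon$, this size is of order $k/\varepsilon^2$. With fixed $k\ge4$, all lotteries available, noiseless choice and unrestricted utility, it is of order $\varepsilon^{-2(k-2)/(k-1)}$. These bounds apply to every procedure for generating anomalies.

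## 1 Introduction

The Allais Paradox is persuasive because it is short. Mullainathan and Rambachan (2023) automate the search for such examples. They define an anomaly as a minimal dataset that a theory cannot fit, prove that anomalies exist, and search for them through a game in which a falsifier proposes datasets of size $1,2,\dots,\bar n$. They also extend the search to choices pooled across people. Their results leave open how large $\bar n$ must be. We show that with pooled choices it can be arbitrarily large, even when the theory is badly wrong, and we determine how fast it grows.

Consider the menu in Table 1, which asks where to place a one-dollar bonus.

| | 50% | 50% |
|---|---|---|
| Lottery 0 | \$20 | \$71 |
| Lottery 1 | \$21 | \$70 |

*Table 1: A bonus menu.*

An expected utility maximizer answers all such questions from one ranking of the base payoffs, according to the utility that the bonus adds. We construct a population and a list of bonus menus on each of which at least 99% of people choose lottery 1. No expected utility maximizer chooses lottery 1 on more than 51% of the list. Nevertheless, any $n$ menus of two-payoff lotteries, on or off the list, are fit exactly by some population of expected utility maximizers. The number $n$ may be fixed in advance as large as we like. Everyone in our population is transitive and respects first-order stochastic dominance, although their preferences are lexicographic.

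Our main results measure how large anomalies must be. Suppose the falsifier can force an average error above a small $\varepsilon$ when allowed any number of menus. If each lottery uses at most $J$ of $k$ payoffs, with $J$ fixed and $k$ large relative to $1/\varepsilon$, then order $k/\varepsilon^2$ menus always suffice and are sometimes necessary. This is the order of the usual sample size bound for learning a $k$-parameter choice rule to accuracy $\varepsilon$. In the worst case, designing the menus with exact knowledge of choice probabilities gains only a constant factor over that bound.

Restricting the number of payoffs does not remove the difficulty. For fixed $k\ge4$, $J\ge k/2$, noiseless choice and unrestricted utility, we obtain the sharp order $\varepsilon^{-2(k-2)/(k-1)}$. For increasing utility our bounds do not match, but they locate a threshold. With three payoffs, two menus always suffice. With four, order $1/\varepsilon$ menus can be necessary.

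The theory we study is random expected utility, which Gul and Pesendorfer (2006) axiomatize using menus of all sizes. Binary menus already identify the distribution of monetary utilities (see Lin, 2026). Kashaev and Aguiar (2021) test the theory on a given finite collection of menus, building on McFadden and Richter (1990) and Kitamura and Stoye (2018). Echenique and Tserenjigmid (2026) study tests based on two menus. We ask how many menus the best possible design needs, and we know of no earlier bounds on this quantity.

The closest mathematical work concerns distributions over rankings (see Fishburn, 1992). Charikar, Makarychev and Makarychev (2009) construct pairwise probabilities that rankings fit on every small set of alternatives but miss by nearly one half overall. Our first example borrows their method of locally positive semidefinite kernels. Their probabilities cannot come from transitive individuals, whereas ours do, and ours must remain consistent across a continuum of lotteries.

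Our bound for many payoffs combines local distributions on sparse random hypergraphs, as in Benabbas et al. (2012), with the square-root gain from majority rules, as in Barak et al. (2015). Our bound for few payoffs uses the discrepancy theorem of Matoušek (1995) in both directions. Bourgain, Lindenstrauss and Milman (1989) used spherical harmonics for related lower bounds on approximating zonoids.

## 2 A Model of Pooled Choices

### 2.1 Expected utility for a population

Let $Z\subset\mathbb R$ be a set of payoffs and let $J\ge2$. A *lottery* is a distribution on at most $J$ elements of $Z$. A *menu* is a pair of lotteries $x=(p_0,p_1)$. We write $v_x=p_1-p_0$ and $u\cdot v=\sum_z u(z)v(z)$. The true function $f(x)\in[0,1]$ is the pooled probability of choosing lottery 1.

A *link* is a nondecreasing $\Lambda:\mathbb R\to[0,1]$ with $\Lambda(t)+\Lambda(-t)=1$ and $\lim_{t\to\infty}\Lambda(t)=1$. The leading cases are the logit link and the *noiseless* link $\Lambda(t)=1\{t>0\}+\frac12 1\{t=0\}$. A person with utility $u$ chooses lottery 1 with probability $h_u(x)=\Lambda(u\cdot v_x)$.

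**Definition 2.1.** Given a link, the *allowable functions* $\mathcal F$ are the mixtures $h(x)=\mathbb E[h_u(x)]$ over random utility functions $u$. Utilities are strictly increasing unless we say otherwise.

Mixtures are needed if a pooled anomaly is to implicate any individual. Two noiseless maximizers who disagree on a menu and have population shares $1/3$ and $2/3$ produce a probability that no single noiseless maximizer produces. Proposition 3.3(i) of Mullainathan and Rambachan (2023) infers an individual violation from a pooled one, but its proof treats an average of allowable functions as allowable. That step is valid for $\mathcal F$ when the same population faces every menu.

### 2.2 Anomalies and their size

A finite collection of menus is *compatible* if some $h\in\mathcal F$ equals $f$ on it. An *anomaly* is a minimal incompatible collection. Under absolute loss, the value of the falsifier's game with $n$ menus is

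$$\mathcal E_n(f)=\sup_{x_1,\dots,x_n}\ \inf_{h\in\mathcal F}\ \frac1n\sum_{i=1}^n|f(x_i)-h(x_i)|.$$

**Definition 2.2.** Let $n^*(f)$ be the size of the smallest anomaly, or $\infty$ if there is none. Define

$$\operatorname{gap}(f)=\sup_n\mathcal E_n(f),\qquad N(\varepsilon)=\sup\{n^*(f):\operatorname{gap}(f)>\varepsilon\}.$$

Thus $N(\varepsilon)$ is the smallest cap $\bar n$ at which an oracle search detects every gap above $\varepsilon$. When $n<n^*(f)$, the falsifier's objective is identically zero, so better estimation or optimization cannot help.

### 2.3 An upper bound

A long refutation can be thinned while keeping half of its force.

**Proposition 2.1.** *Let $|Z|=k$ and $\operatorname{gap}(f)>\varepsilon>0$. Utilities may be increasing or unrestricted.*

*i. For any link, $\mathcal E_n(f)\ge\varepsilon/2$ for some $n\le Ck/\varepsilon^2$, where $C$ is an absolute constant.*

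*ii. For the noiseless link and $k\ge4$, $\mathcal E_n(f)\ge\varepsilon/2$ for some $n\le C_k\,\varepsilon^{-2(k-2)/(k-1)}$.*

This follows from duality and standard approximation theorems. One might hope to do much better, since thinning never proposes a new menu. The next two sections show the limits of that hope. All proofs are in Appendix A.

## 3 A Population without Small Anomalies

### 3.1 Rational populations

A *rational population* is a probability distribution over complete and transitive preferences on lotteries that strictly respect first-order stochastic dominance. Indifferent individuals toss a fair coin. Throughout this section the link is noiseless.

We build such populations from local pieces. Partition $Z$ into finitely many intervals, called *brackets*. A menu $x$ is *balanced* if its two lotteries give each bracket the same probability. In that case, $S(x)$ denotes the set of brackets they use. A *tie-breaker* is a bounded function $w:Z\to\mathbb R$ that is strictly increasing within each bracket.

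**Lemma 3.1.** *For each set $S$ of at most $J$ brackets, let $w^S$ be a random tie-breaker. On balanced menus, define $\phi(x)=\mathbb E\,\Lambda(w^{S(x)}\cdot v_x)$. Suppose that for any $n$ balanced menus, a single random tie-breaker $w$ satisfies $\mathbb E\,\Lambda(w\cdot v_x)=\phi(x)$ on all of them. Then some rational population has pooled choices $f$ with $f=\phi$ on balanced menus and $n^*(f)>n$.*

Each member of this population first compares lotteries by expected utility over brackets. She breaks ties with a finer utility that depends on which brackets the lottery uses.

### 3.2 Large errors that no small dataset reveals

**Proposition 3.1.** *Let $Z=[0,1)$ and let the link be noiseless. For all $J\ge2$, $n\ge1$ and $\delta\in(0,1)$, there are a rational population with pooled choices $f$ and a finite list of menus such that*

*i. $f\ge1-\delta$ on every menu in the list;*

*ii. every $h\in\mathcal F$ averages at most $1/J+\delta$ over the list;*

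*iii. $n^*(f)>n$.*

The gap is therefore at least $1-1/J-2\delta$. This is nearly one half for two-payoff lotteries, and it approaches the largest possible value as $J$ grows. With real payoffs, no cap on dataset size detects even errors of this magnitude.

## 4 The Size of the Smallest Anomaly

### 4.1 Many payoffs

**Proposition 4.1.** *Fix $J\ge2$. There are $c,C>0$, depending only on $J$, such that for any link, any $0<\varepsilon\le c$ and any $k=|Z|\ge C\varepsilon^{-8J}$,*

$$c\,\frac{k}{\varepsilon^2}\le N(\varepsilon)\le C\,\frac{k}{\varepsilon^2}.$$

*For the logit link, the lower bound holds with an $f$ that is infinitely differentiable in the lottery probabilities. For the noiseless link, it holds with the pooled choices of a rational population.*

To sketch the argument, perturb the utility of each payoff by a random sign. On about $k/\varepsilon^2$ sets of $2J$ payoffs, bias the product of the signs by an amount of order $\varepsilon$. A menu sees at most one bias. No population can produce all the biases at once. However, a majority rule lets one payoff carry order $1/\varepsilon^2$ of them, and so any small constant fraction of the biases can be produced exactly.

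### 4.2 A fixed number of payoffs

**Proposition 4.2.** *Fix $Z$ with $k=|Z|\ge4$, let $J\ge k/2$, and let the link be noiseless. There are $c,C>0$ such that, for all $0<\varepsilon\le c$:*

*i. With unrestricted utilities,*
$$c\,\varepsilon^{-2(k-2)/(k-1)}\le N(\varepsilon)\le C\,\varepsilon^{-2(k-2)/(k-1)}.$$

*ii. With strictly increasing utilities,*
$$c\,\varepsilon^{-2(k-3)/(k-2)}\le N(\varepsilon)\le C\,\varepsilon^{-2(k-2)/(k-1)}.$$

Here we place many small bumps on the sphere of directions $v_x$ and give them signs that nearly cancel in every hemisphere. A few menus touch only a few bumps, and those can be reproduced by a distribution of utilities. We do not claim that these choice probabilities come from a rational population.

### 4.3 When pairs of menus suffice

Small anomalies return if there are only three payoffs, or if individuals are smooth and the falsifier may use all payoffs in one lottery. The second statement rests on the local utility functions of Machina (1982).

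**Proposition 4.3.** *Let $k=|Z|$, let the link be noiseless, and suppose $n^*(f)>2$. Then $f$ has no anomaly in either of the following cases.*

*i. $k=3$.*

*ii. $J=k$, the function $f$ is continuous wherever $p_0\ne p_1$, and $f$ pools individuals who maximize functions on lotteries that are differentiable at a common full-support lottery, each with a gradient that is strictly increasing in the payoff.*

## 5 Conclusion

For pooled lottery choices, the failure of a search over small datasets says little about whether expected utility theory is accurate. In two regimes, the best worst-case guarantee is, up to constants, the one obtained by thinning a long refutation.

Three questions remain open. We have not found the exact exponent for increasing utility with fixed $k$. We have not covered the intermediate range in which $k$ grows more slowly than Proposition 4.1 requires. Finally, we do not know whether Proposition 3.1 holds with continuous individual preferences.

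## A Omitted Proofs

### Preliminaries

Let $\mathcal R$ be a family of subsets of $\{1,\dots,M\}$. Its *discrepancy* is the minimum, over signs $s_i=\pm1$, of $\max_{R\in\mathcal R}|\sum_{i\in R}s_i|$. An *$\eta$-approximation* is a nonempty list of indices in which the share of every $R\in\mathcal R$ is within $\eta$ of $|R|/M$. We use three published results.

**Fact 1** (see Vershynin, 2018, Section 8.3). If $\mathcal R$ has VC dimension at most $d$, where $d\ge1$, then its discrepancy is $O(\sqrt{dM})$ and it has an $\eta$-approximation of size $O(d/\eta^2)$. The constants are absolute.

**Fact 2** (Matoušek, 1995; Matoušek, Welzl and Wernisch, 1993). Suppose $d\ge2$ and $\mathcal R$ cuts at most $At^d$ distinct subsets from any $t\ge1$ indices. Then its discrepancy is $O(M^{(d-1)/(2d)})$ and it has an $\eta$-approximation of size $O(\eta^{-2d/(d+1)})$. The constants depend only on $A$ and $d$.

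**Fact 3** (Rubin, 1999; Gautier and Kitamura, 2013). On the sphere $S^d$, $d\ge1$, with normalized surface measure, define $Hg(v)=\int_{w\cdot v>0}g(w)\,dw$. Then $H$ multiplies spherical harmonics of odd degree $\ell$ by a number of magnitude at least $c_d\,\ell^{-(d+1)/2}$, where $c_d>0$.

We obtain gaps as follows. Suppose that menus $x_1,\dots,x_M$ and signs $s_i$ satisfy $|\sum_i s_ih(x_i)|\le bM$ for all $h\in\mathcal F$. Suppose also that some $h_0\in\mathcal F$ satisfies $s_i(f-h_0)(x_i)\ge a$ for all $i$. Then every $h\in\mathcal F$ has

$$\frac1M\sum_i|f-h|(x_i)\ \ge\ \frac1M\sum_i s_i(f-h)(x_i)\ \ge\ a-2b.\tag{1}$$

Let $|Z|=k$. We have $h_u(x)=\int_0^1 1\{h_u(x)>\tau\}\,d\tau$. The sets $\{i:h_u(x_i)>\tau\}$ are cut from the points $v_{x_i}\in\mathbb R^k$ by affine halfspaces, so they have VC dimension at most $k+1$. By Fact 1, any $M$ menus admit signs with

$$\Big|\sum_i s_ih(x_i)\Big|\le C_0\sqrt{kM}\quad\text{for all }h\in\mathcal F,\tag{2}$$

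where $C_0$ is absolute.

In a hypergraph, a *cycle of length* $\ell\ge2$ is a cycle through $\ell$ edges and $\ell$ vertices in the vertex–edge incidence graph. A repeated edge creates a cycle of length two.

### Proof of Proposition 2.1

Choose menus $x_1,\dots,x_m$ on which the infimum of average absolute error exceeds $\varepsilon$. Since $\mathcal F$ is convex, duality between the $\ell_1$ and $\ell_\infty$ norms gives $a\in[-1,1]^m$ with
$$\inf_{h\in\mathcal F}\frac1m\sum_i a_i(f-h)(x_i)>\varepsilon.$$
We may take $a$ rational. Replace each menu by the same number of copies, carrying signs that average to $a_i$. This gives a list $(x_i,s_i)_{i\le M}$ on which $s_i(f-h)(x_i)$ averages more than $\varepsilon$ for every $h\in\mathcal F$.

Let $\mathcal R$ consist of the sets $\{i:s_i=s,\ g(x_i)>\tau\}$, where $s=\pm1$, $\tau\in[0,1]$, and $g$ is either $f$ or some $h_u$. This is a union of two chains and two families of VC dimension at most $k+1$, so its VC dimension is $O(k)$.

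For the noiseless link, $h_u(x_i)$ depends only on the sign of $u\cdot v_{x_i}$. The vectors $v_{x_i}$ lie in a space of dimension $k-1$, where $t$ hyperplanes through the origin create $O(t^{k-2})$ sign patterns. Fact 2 then applies with $d=k-2$.

Take an $(\varepsilon/8)$-approximation from Fact 1 or Fact 2. Integrating over $\tau$ shows that passing to it changes the average of $s_ig(x_i)$ by at most $\varepsilon/4$ for each $g$. On the shorter list, $s_i(f-h)(x_i)$ therefore averages at least $\varepsilon/2$ for every $h=h_u$, and hence for every mixture. □

### Proof of Lemma 3.1

Number the brackets in increasing order. Let $U:Z\to\mathbb R$ be constant on each bracket, with its value on bracket $a$ uniform on $[a,a+\frac12]$. Draw these values and all the $w^S$ independently. An individual ranks lotteries lexicographically by
$$\big(U\cdot p,\ w^{S(p)}\cdot p\big),$$
where $S(p)$ is the set of brackets used by $p$. This preference is complete and transitive.

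Suppose $p$ strictly dominates $q$. If their distributions over brackets differ, then $U\cdot p>U\cdot q$. Otherwise $S(p)=S(q)$, and $p$ dominates $q$ conditionally on each bracket used, strictly in at least one. The second coordinate then favors $p$. The population is therefore rational.

On a balanced menu, $U\cdot v_x=0$, so $f(x)=\phi(x)$. On any other menu, $U\cdot v_x\ne0$ almost surely, so $f(x)=P(U\cdot v_x>0)$.

Given $n$ menus, take the tie-breaker $w$ supplied for the balanced ones and set $u=U+\eta w$. Choose $\eta>0$, depending on the draw, so small that $u$ is strictly increasing and $u\cdot v_x$ has the sign of $U\cdot v_x$ on each of the unbalanced menus. Then $\mathbb E\,h_u=f$ on all $n$ menus. □

### Proof of Proposition 3.1

*Parameters.* Consider a circularly symmetric complex Gaussian vector with $J$ coordinates, one of which is called the head. Give each coordinate variance $1+\tau$. For distinct coordinates, let $\mathbb E[\zeta_a\bar\zeta_b]=\rho\exp(\mathrm i\delta)$ when $a$ is the head, and $\mathbb E[\zeta_a\bar\zeta_b]=\rho$ when neither is. Write $y_a=\arg\zeta_a\in[0,2\pi)$.

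As $\rho\uparrow1$ and $\tau\downarrow0$, this vector converges in law to $(\exp(\mathrm i\delta)\zeta,\zeta,\dots,\zeta)$. In the limit, the head's argument exceeds all others by $\delta$ with probability $1-\delta/(2\pi)$. We may therefore fix $\rho\in(0,1)$ and $\tau>0$ such that

$$P(y_{\rm head}-y_b>\delta/2\text{ for every other }b)\ge1-\delta.\tag{3}$$

Fix $\lambda$ with $\exp(\lambda\delta/2)=J$, and an integer $L\ge1$ with $Jn\rho^L\le\tau$.

*The hypergraph.* On $G$ vertices, draw $M_0=\lceil G\log^2G\rceil$ independent uniform edges of size $J$. Two given vertices lie in a random edge with probability at most $J^2/G^2$. The expected number of cycles of length $\ell$ is thus at most $(J^2M_0/G)^\ell$. For large $G$, deleting one edge from each short cycle in a suitable realization leaves $M\ge M_0/2$ edges and no cycle of length at most $(Jn)^2L$.

Choose a head in each edge uniformly and independently. Under a fixed ordering of the vertices, Hoeffding's inequality shows that the head is the top vertex of more than $(1/J+\delta)M$ edges with probability at most $\exp(-2\delta^2M)$. For large $G$ this is less than $1/G!$. Fix heads for which it happens under no ordering.

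*Local distributions.* Measure the length of a path by its number of edges. Vertices $a,b$ at distance $\ell\le L$ are joined by a unique shortest path. Let $r(a,b)$ be the number of its steps that arrive at the head of the edge used, minus the number that leave from it. Set
$$\Gamma(a,b)=\rho^\ell\exp(-\mathrm i\delta\,r(a,b)).$$
Set $\Gamma(a,b)=0$ at larger distances.

We claim that $\Gamma+\tau I$ is positive semidefinite on every set $A$ of at most $Jn$ vertices. Collect the shortest paths between all pairs in $A$ at distance at most $L$. They use at most $(Jn)^2L$ edges, so these edges form a hypergraph without cycles. We can therefore assign heights $t_a$ to all vertices so that, in each collected edge, the head is one higher than every other vertex.

Retain each collected edge independently with probability $\rho$, and define
$$\Gamma'(a,b)=P(a\text{ and }b\text{ are connected})\,\exp(\mathrm i\delta(t_a-t_b)).$$
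This is an average of sums of rank-one positive semidefinite matrices, one for each connected component. On $A$, it equals $\Gamma$ at distances up to $L$ and differs by at most $\rho^L$ elsewhere. The difference on $A$ has operator norm at most $Jn\rho^L\le\tau$, which proves the claim.

Divide $[0,1)$ into $G$ equal half-open brackets, with left endpoints $z_a^-$ and midpoints $z_a^+$. Given $A$, draw a circularly symmetric complex Gaussian $(\zeta_a)_{a\in A}$ with covariance $\Gamma+\tau I$. Put $y_a=\arg\zeta_a$ on $A$ and $y_a=0$ elsewhere. On bracket $a$, define
$$w^A(z)=\exp(\lambda y_a)(z-z_a^-).$$
Gaussian laws are consistent under restriction. Hence, for $S\subset A$, the tie-breakers $w^A$ and $w^S$ have the same law on the brackets in $S$. Any $n$ balanced menus use at most $Jn$ brackets, so Lemma 3.1 gives a rational population satisfying (iii).

*The list.* For each edge $e$ with head $a$, define a balanced menu $x_e$. Lottery 1 is uniform on $z_a^+$ and the $z_b^-$ for $b\in e\setminus\{a\}$. Lottery 0 is uniform on $z_a^-$ and the corresponding $z_b^+$. With $D_b=u(z_b^+)-u(z_b^-)$,
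$$J\,u\cdot v_{x_e}=D_a-\sum_{b\in e\setminus\{a\}}D_b.$$
For the tie-breaker $w^e$, this is positive on the event in (3). That proves (i).

For a strictly increasing $u$, all $D_b$ are positive. Order the vertices by $D_b$, breaking ties uniformly at random. Then $h_u(x_e)$ is at most the probability that the head is the top vertex of $e$. Averaging over edges and over $u$ proves (ii). □

### Proof of Proposition 4.1

The upper bound is Proposition 2.1(i). For the lower bound, only the order of payoffs matters, so label them $1,\dots,k$.

We will choose an integer $K$ depending only on $J$, and an integer $\Delta\ge2$. Put $\alpha=1/(216JK^2)$ and $B=\lceil2J/\alpha\rceil$. Let $m$ be the largest multiple of $B$ with $2Jm\le k$. Then $m\ge k/(4J)$ whenever $k\ge2JB$.

Split the first $2Jm$ payoffs into $JB$ brackets of size $2m/B$, and make each remaining payoff its own bracket. Divide the first $JB$ brackets into $J$ classes of $B$ brackets. Let $V_{2j-1}$ and $V_{2j}$ be the unions of the lower and upper halves of the brackets in class $j$. Each $V_i$ has $m$ elements.

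An *edge* selects one bracket from each class and one payoff from each half of every selected bracket. It thus has exactly one vertex in each $V_i$.

**Lemma A.1.** *There is $C_1=C_1(J,K)$ such that, for $k\ge C_1\Delta^{4J}$, some set $E$ of at least $K\Delta m/2$ edges has two properties. It has no cycle of length at most $4J$, and every set of $t\le\alpha m$ payoffs contains at most $\Delta t$ of its edges.*

*Proof.* Draw $M=K\Delta m$ edges uniformly and independently. An edge's vertices in $V_1$ and $V_3$ are independent and uniform, so it lies in a given $t$-set with probability at most $(t/m)^2$. For $1\le t\le\alpha m$, the probability that some $t$-subset of $\bigcup_iV_i$ contains $\Delta t$ edges is at most

$$\binom{2Jm}{t}\binom{M}{\Delta t}\Big(\frac tm\Big)^{2\Delta t}\le\Big(\frac{6Jm}{t}\Big)^t\Big(\frac{3Kt}{m}\Big)^{\Delta t}\le\Big(\frac{54JK^2t}{m}\Big)^t\le4^{-t}.$$

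These probabilities sum to at most $1/3$.

Two given payoffs lie in a random edge with probability at most $B/m^2$. The expected number of cycles of length $\ell$ is therefore at most
$$(2Jm)^\ell M^\ell(B/m^2)^\ell=(2JKB\Delta)^\ell.$$
For large $C_1$, the sum over $\ell\le4J$ is at most $M/6$. By Markov's inequality, there are more than $M/2$ such cycles with probability at most $1/3$. Take a realization avoiding both events and delete one edge from each short cycle. □

Call $F\subset E$ *light* if each of its edges can be assigned to one of that edge's vertices, with no vertex receiving more than $\Delta$ edges. By Hall's theorem, this holds if every $F'\subset F$ covers at least $|F'|/\Delta$ vertices. Lemma A.1 gives this condition whenever $F'$ covers at most $\alpha m$ vertices. Consequently,

$$F\text{ is light if it covers at most }\alpha m\text{ vertices or has at most }\alpha\Delta m\text{ edges.}\tag{4}$$

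For $\xi\in\{\pm1\}^k$, write $\xi_T=\prod_{z\in T}\xi_z$. Put $\theta=1/(2J\sqrt{3\Delta})$.

**Lemma A.2.** *For any light $F$ and any signs $(\sigma_e)$, there is a distribution $\pi_F$ on $\{\pm1\}^k$ such that, for $1\le|T|\le2J$,*
$$\mathbb E_{\pi_F}[\xi_T]=\begin{cases}\theta\sigma_T&\text{if }T\in F,\\0&\text{otherwise.}\end{cases}$$

*Proof.* For independent uniform signs $y_1,\dots,y_t$ with sum $Y$, let
$$\kappa_t=\mathbb E[y_1\operatorname{sign}Y]=\mathbb E|Y|/t,$$
where $\operatorname{sign}0=0$. Since $\mathbb EY^2=t$ and $\mathbb EY^4\le3t^2$, Hölder's inequality gives $\kappa_t\ge1/\sqrt{3t}$.

Let $F_z$ be the set of edges assigned to $z$. Choose $i\in\{1,\dots,2J\}$ uniformly, and draw the coordinates outside $V_i$ independently and uniformly. Then draw the coordinates $z\in V_i$ conditionally independently, with means
$$\mu_z=\frac{2J\theta}{\kappa_{|F_z|}}\operatorname{sign}\Big(\sum_{e\in F_z}\sigma_e\,\xi_{e\setminus\{z\}}\Big).$$
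Take $\mu_z=0$ if $F_z$ is empty. The choice of $\theta$ ensures $|\mu_z|\le1$.

As a function of the variables $\sigma_e\xi_{e\setminus\{z\}}$, the mean $\mu_z$ is odd. Its multilinear expansion therefore has only monomials of odd degree, and each linear coefficient is $2J\theta$. Expand
$$\mathbb E[\xi_T\mid i]=\mathbb E\Big[\xi_{T\setminus V_i}\prod_{z\in T\cap V_i}\mu_z\Big].$$
Each term corresponds to a set $A$ formed by taking an odd number of edges from each $F_z$ with $z\in T\cap V_i$. The term has expectation zero unless $T$ is exactly the set of vertices of odd degree in $A$. Consider such an $A$, which must be nonempty.

First, $A$ has no cycle. Otherwise, a shortest cycle has more than $4J$ edges, and three of them share a vertex of $T\cap V_i$. These three edges are pairwise at distance two in the incidence graph. A shortest cycle preserves graph distances, so it would have length three, a contradiction.

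Second, $A$ has only one edge. If it had more, delete the degree-one vertices from its incidence forest. The remaining forest has at least two nodes of degree at most one, and these nodes must be edges of $A$. Each of these two edges has at least $2J-1$ vertices lying in no other edge of $A$. This gives $|T|\ge4J-2>2J$, a contradiction.

Thus $A=\{T\}$. Such a term occurs only if $T\in F$, and then for exactly one $i$. Its value is $2J\theta\sigma_T$, and averaging over $i$ proves the lemma. □

*Menus that detect the biases.* For $\beta>0$, define the strictly increasing utility $u_\xi(z)=\beta(z+\xi_z/4)$. Let edge $e$ have payoffs $l_j<r_j$ in class $j$. Define a balanced menu $x_e$ in which lottery 1 pays $(r_1,l_2,\dots,l_J)$ and lottery 0 pays $(l_1,r_2,\dots,r_J)$, both with probabilities $(q_1,\dots,q_J)$.

Let $\xi^*$ equal $+1$ on the payoffs of lottery 1 and $-1$ on those of lottery 0. Then
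$$u_{\xi^*}\cdot v_{x_e}=\beta\Big[q_1\big(r_1-l_1+\tfrac12\big)-\sum_{j\ge2}q_j\big(r_j-l_j-\tfrac12\big)\Big].$$
Every parenthesis is positive, so some strictly positive probability vector $q$ makes this zero. Every other sign pattern on $e$ then gives a strictly negative value. Raise $q_1$ slightly and renormalize, so that the value is positive at $\xi^*$ and negative at all other patterns.

Write $\mathbb E_0$ for expectation over uniform $\xi$. Since $\xi^*_e=(-1)^J$, for large $\beta$ we have
$$\mathbb E_0\big[(-1)^J\xi_e\,h_{u_\xi}(x_e)\big]\ge\gamma:=4^{-J}/2\quad\text{for all }e\in E.\tag{5}$$

*The true function.* Choose signs $s_e$ satisfying (2) for the menus $x_e$. Put $\sigma_e=(-1)^Js_e$ and
$$f(x)=\mathbb E_0\Big[\Big(1+\theta\sum_{e\in E}\sigma_e\xi_e\Big)h_{u_\xi}(x)\Big].$$
Under the logit link, this is infinitely differentiable in the lottery probabilities.

Let $T(x)$ be the set of at most $2J$ payoffs in $x$. The function $\xi\mapsto h_{u_\xi}(x)$ is a linear combination of the $\xi_T$ with $T\subset T(x)$. By Lemma A.2,
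$$f(x)=\mathbb E_{\pi_F}[h_{u_\xi}(x)]\quad\text{for every light }F\supset E\cap\{T(x)\}.\tag{6}$$
In particular, $f(x)\in[0,1]$. Given at most $\alpha\Delta m$ menus, let $F$ consist of those sets $T(x)$ that belong to $E$. By (4) and (6), the menus are compatible. Hence $n^*(f)>\alpha\Delta m$.

*The gap.* Apply (1) with $h_0=\mathbb E_0h_{u_\xi}$. By (2), (5) and $k/|E|\le8J/(K\Delta)$,
$$\operatorname{gap}(f)\ge\frac{\gamma}{2J\sqrt{3\Delta}}-2C_0\sqrt{\frac{8J}{K\Delta}}.$$
Choose $K$, depending only on $J$, so that the second term is at most half the first. Then $\operatorname{gap}(f)\ge c_1/\sqrt\Delta$, where $c_1=\gamma/(4J\sqrt3)$.

For $\varepsilon\le c_1/2$, take $\Delta=\lfloor c_1^2/(2\varepsilon^2)\rfloor\ge2$. The gap exceeds $\varepsilon$, and $\alpha\Delta m\ge ck/\varepsilon^2$. The hypothesis $k\ge C\varepsilon^{-8J}$ ensures that Lemma A.1 applies.

*A rational population.* Let the link be noiseless. For a set $S$ of at most $J$ brackets, let $F_S$ be the edges of $E$ inside their union. This union has at most $2Jm/B\le\alpha m$ payoffs, so $F_S$ is light.

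Take $w^S=u_\xi$ with $\xi\sim\pi_{F_S}$. By (6), the function $\phi$ in Lemma 3.1 equals $f$ on balanced menus, and the lemma's hypothesis holds with $n=\lfloor\alpha\Delta m\rfloor$. The resulting population agrees with $f$ on every $x_e$, so it satisfies the same bound on the gap. □

### Proof of Proposition 4.2

The upper bounds are Proposition 2.1(ii). Both lower bounds follow from one lemma.

**Lemma A.3.** *Let $d\ge1$, let $O\subset S^d$ be nonempty and open, and let $\Lambda$ be noiseless. There is $c>0$ such that, for all large $M$, some $\psi:S^d\to[0,1]$ and $v_1,\dots,v_M\in O$ have the following properties.*

*i. On any set of at most $cM$ points, $\psi(v)=P(w\cdot v>0)$ for some random $w\in S^d$ that has a density.*

*ii. Every random $w\in\mathbb R^{d+1}$ satisfies $M^{-1}\sum_j|\psi(v_j)-\mathbb E\Lambda(w\cdot v_j)|\ge cM^{-(d+1)/(2d)}$.*

*Proof.* Constants here depend only on $d$ and $O$. Shrink $O$ to a small cap. Place $M$ disjoint caps of radius $r=c_2M^{-1/d}$ inside it, with centers $v_j$. There are signs such that
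$$\Big|\sum_js_j\Lambda(w\cdot v_j)\Big|\le C_2M^{(d-1)/(2d)}\quad\text{for all }w\in\mathbb R^{d+1}.$$
For $d\ge2$, apply Fact 2 to the sets $\{j:w\cdot v_j>0\}$ and $\{j:w\cdot v_j\ge0\}$. For $d=1$, alternate the signs along the arc.

Let $\chi_j$ be a smooth function supported in cap $j$, with $\chi_j(v_j)=1$ and derivatives of order $t$ bounded by $O(r^{-t})$. Put $a=3C_2M^{-(d+1)/(2d)}$. For $I\subset\{1,\dots,M\}$, define
$$\psi_I(v)=\frac12+a\sum_{j\in I}s_j\big(\chi_j(v)-\chi_j(-v)\big).$$
Let $\psi$ be the function that uses all indices. The calculation in (1), with $h_0=1/2$ corresponding to $w=0$, gives (ii) with lower bound $a/3$.

Now take $n$ points. Let $I$ contain those $j$ whose cap or antipodal cap contains one of the points. Then $|I|\le n$, and $\psi=\psi_I$ at all $n$ points. Write $\nabla^2$ for the spherical Laplacian. Since the supports are disjoint,
$$\big\|(1-\nabla^2)^q(\psi_I-\tfrac12)\big\|_2\le Ca\,r^{-2q}(nr^d)^{1/2}$$
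for $q=0$ and $q=d$. Hölder's inequality in the harmonic expansion extends this bound to $q=(d+1)/4$.

The function $\psi_I-\frac12$ is odd, and $-\nabla^2$ has eigenvalue $\ell(\ell+d-1)$ in degree $\ell$. Fact 3 therefore gives an odd $g\in L^2$ with $Hg=\psi_I-\frac12$ and
$$\|g\|_1\le\|g\|_2\le C'a\,r^{-(d+1)/2}(nr^d)^{1/2}=C''\sqrt{n/M}.$$
The identity $Hg=\psi_I-\frac12$ holds everywhere because both sides are continuous.

For small $c$ and $n\le cM$, we have $\|g\|_1\le1$. Then $g+|g|+1-\|g\|_1$ is a probability density. Its even part gives every hemisphere mass $1/2$, so the density gives $\{w:w\cdot v>0\}$ mass $\psi_I(v)$. This proves (i). The case $n=1$ shows that $\psi$ takes values in $[0,1]$. □

For part (i) of the proposition, let $V=\{v\in\mathbb R^Z:\sum_zv(z)=0\}$ and $d=k-2$. For part (ii), add the constraint $\sum_zz\,v(z)=0$ and take $d=k-3$. In each case, identify the unit sphere of $V$ with $S^d$.

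The divided-difference vector $v^*(z)=\prod_{z'\ne z}(z-z')^{-1}$ annihilates polynomials of degree at most $k-2$, so it lies in $V$. Its entries are nonzero and alternate in sign. Let $O$ be the unit vectors of $V$ with the same signs. Normalizing the positive and negative parts of any $v\in O$ gives two lotteries with at most $\lceil k/2\rceil\le J$ payoffs each. Thus every $v\in O$ is the direction of a menu.

Take $\psi$ from Lemma A.3. Set $f(x)=\psi(v_x/\|v_x\|)$ for $v_x\in V\setminus\{0\}$, and $f(x)=1/2$ for $v_x=0$. In part (ii), the remaining menus have unequal means. There, let $f$ select the lottery with the larger mean.

Given at most $cM$ menus, take $w$ from Lemma A.3(i) for those directions that lie in $V$. In part (i), the utility $u=w$ fits all the menus. In part (ii), use $u(z)=z+\eta w(z)$. For small $\eta>0$, this is strictly increasing, follows the larger mean on each given menu with unequal means, and follows $w$ on the rest. Hence $n^*(f)>cM$.

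On $V$, any utility acts through its orthogonal projection onto $V$. Lemma A.3(ii) therefore gives $\operatorname{gap}(f)\ge cM^{-(d+1)/(2d)}$. Taking $M=\lfloor c'\varepsilon^{-2d/(d+1)}\rfloor$ for a small $c'>0$ completes the proof. □

### Proof of Proposition 4.3

For (i), normalize utility to $(0,t,1)$ with $t\in(0,1)$. On some menus all such utilities make the same prediction, and $f$ must agree with it because single menus are compatible. Every other menu has a cutoff $t_x\in(0,1)$, and $f(x)$ specifies a value for $P(t<t_x)+\frac12P(t=t_x)$. Since pairs are compatible, these values form a nondecreasing function of the cutoff. An atomless distribution on $(0,1)$ matches any finite number of them.

For (ii), every allowable function takes the same value on menus whose vectors $v_x$ are positive multiples of each other. Since pairs are compatible, $f(x)=\psi(v_x)$ for a function $\psi$ that is invariant to positive scaling. It is continuous away from zero, and $\psi(0)=1/2$.

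Let $p$ be the common lottery and let $u$ be the gradient at $p$ of a randomly drawn individual. If $P(u\cdot v=0)=0$, then letting $t\downarrow0$ in the menu $(p,p+tv)$ gives $\psi(v)=P(u\cdot v>0)$.

For general $v\ne0$, let $v'$ move a unit of mass from the lowest payoff to the highest, so that $u\cdot v'>0$. For all but countably many $t>0$, the directions $v\pm tv'$ produce ties with probability zero. Letting $t\downarrow0$ through such values and using continuity gives
$$P(u\cdot v>0)=\psi(v)=P(u\cdot v\ge0).$$
Therefore $f=\mathbb E\,h_u\in\mathcal F$. □
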